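\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\argmin}{\mathop{{\rm arg}\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathcal{R}_{\rm RLS}}
\newcommand{\RF}{\mathcal{R}_{\rm LFK}}
\newcommand{\Se}{\Sigma_\varepsilon}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The worst-case price of unlabeled data in least-square regression with Fredholm kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fredholm kernel modifies a given kernel by means of unlabeled data. We ask how much worse the resulting least-square estimator can be than ridge regression with the unmodified kernel, on the same distribution. For equal inner and outer kernels we determine the largest possible ratio of the two excess risks. With $l$ labels, $u$ unlabeled points and ridge parameter $\lambda\in[l^{-2},1]$, it is
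\[
1+\frac{1}{l\lambda}+\Big(\frac{u}{l+u}\Big)^{1/4}\frac{1}{(l\lambda)^2},
\]
up to a factor of order $\log^2(2l)$. The upper bound needs no capacity, approximation or noise condition. The lower bound holds even if an oracle tunes the Fredholm estimator. We also show that a single unlabeled point can raise the best attainable risk of the Fredholm estimator from $O(l^{-1})$ to a constant.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section1}

Fredholm learning was proposed for density ratio estimation in \cite{que1} and for semi-supervised learning in \cite{que2}. It builds a data-dependent kernel from an inner kernel, an outer kernel and all available inputs. Tao, Yuan and Song \cite{tao} derived learning rates for the least-square loss, and classification was treated in \cite{gong}. When the two kernels coincide, the method is also a case of the spectrally transformed kernel regression of \cite{zhai}. The authors of \cite{tao} conclude from their rates that the method inherits the properties of regularized least squares, and in their simulations the version with two equal kernels is the only competitive one. But two algorithms with similar upper bounds may have very different risks on a given problem. This paper asks how much can be lost, on one and the same distribution, by passing from a kernel to its Fredholm kernel, and how the loss depends on the number of unlabeled points.

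It is well known that unlabeled data can harm other semi-supervised methods, see \cite{cozman,mey}. The results closest to ours compare ridge regression with supervised estimators problem by problem. Constant-factor comparisons under a fixed design or an isotropic prior are given in \cite{dhillon,ali}. For random design, Wu et al.\ \cite{wu} prove that early stopped gradient descent is within a constant factor of ridge regression. They assume a well-specified model, independent sub-Gaussian whitened coordinates and a bounded signal-to-noise ratio. Kim et al.\ \cite{kim} extend such comparisons to monotone spectral filters. Our problem differs in two respects. The distribution is arbitrary, so the two-sided ridge bounds used in \cite{wu} are not available. Moreover, the Fredholm estimator involves two empirical operators that need not commute, so it is not a spectral filter.

We find the worst-case ratio of risks up to logarithmic factors. It is a sum of three terms. Two of them are present without unlabeled data, and the third is proportional to the fourth root of the unlabeled fraction of the sample. We are not aware of an earlier upper or lower bound for this ratio. The proof compares the two estimators directly, without computing either risk. It borrows an exchangeability argument of the kind used in \cite{mourtada}, and the classical representation of a filter by complex resolvents, recently applied to prediction risk in \cite{cheng}.

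Section \ref{section2} defines the two estimators and Section \ref{section3} states the results. The upper bound is proved in Section \ref{section4}. Section \ref{section5} constructs the examples that give the lower bounds, and Section \ref{section6} concludes.

\section{Regression with Fredholm kernel}\label{section2}

Let $\rho$ be a distribution on $\mathcal X\times[-M,M]$, where $\mathcal X\subset\mathbb R^d$ is compact. Write $\rho_{\mathcal X}$ for its marginal, $f_\rho$ for its regression function and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$. The excess risk of a function $g$ is $\|g-f_\rho\|_\rho^2$. We observe $(x_i,y_i)_{i=1}^l$ from $\rho$ and $x_{l+1},\dots,x_{l+u}$ from $\rho_{\mathcal X}$, all independent. Put
\[
n=l+u,\qquad \theta=u/n .
\]

Let $K$ be a Mercer kernel normalized by $K(x,x)\le1$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(\cdot,x)$ and $K_i=K_{x_i}$, and define
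\[
A=\frac1l\sum_{i=1}^lK_i\otimes K_i,\qquad
B=\frac1n\sum_{i=1}^nK_i\otimes K_i,\qquad
\hat y=\frac1l\sum_{i=1}^ly_iK_i .
\]
Both $A$ and $B$ have mean $\Sigma=\int K_x\otimes K_x\,d\rho_{\mathcal X}$. Regularized least squares (RLS), or ridge regression, returns
\begin{equation}\label{rls}
r_\lambda=\argmin_{g\in\mathcal H_K}\Big\{\frac1l\sum_{i=1}^l(y_i-g(x_i))^2+\lambda\|g\|_K^2\Big\}=(A+\lambda)^{-1}\hat y .
\end{equation}

For an outer kernel $w$, let $L_{w,\mathbf x}f=\frac1n\sum_{i=1}^nw(\cdot,x_i)f(x_i)$. Least-square regression with Fredholm kernel (LFK) \cite{que2,tao} predicts with $L_{w,\mathbf x}f$, where $f\in\mathcal H_K$ minimizes
\[
\frac1l\sum_{i=1}^l\big(y_i-L_{w,\mathbf x}f(x_i)\big)^2+\mu^3\|f\|_K^2 .
\]
We write the parameter as $\mu^3$ so that $\mu$ has the same scale as $\lambda$. Throughout the paper $w=K$. Then $L_{w,\mathbf x}=B$ on $\mathcal H_K$, and the predictor is
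\begin{equation}\label{lfk}
g_\mu=BT^{-1}B\hat y,\qquad T=BAB+\mu^3 .
\end{equation}
The quantities to be compared are
\[
\RR(\lambda)=\E\|r_\lambda-f_\rho\|_\rho^2,\qquad \RF(\mu)=\E\|g_\mu-f_\rho\|_\rho^2 .
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{remark}
The choice $w=K$ corresponds to the method LFK3 of \cite{tao}. Some relation between the kernels is needed for a comparison. For example, if $d=1$ and one of the two kernels is linear, as in LFK1 and LFK2 of \cite{tao}, the hypothesis space has dimension at most one.
\end{remark}

\begin{remark}
The analysis in \cite{tao} concerns $\pi(g_\mu)$, where $\pi$ truncates values to $[-M,M]$. Truncation does not increase the excess risk, so our upper bounds also hold for $\pi(g_\mu)$.
\end{remark}

\section{Comparison bounds}\label{section3}

The upper bound involves a scale $\varepsilon$ above which the labeled sample resolves $\Sigma$. Let
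\[
\Se=\Sigma+\varepsilon,\qquad
\mathcal N(\varepsilon)=\sup_{x\in{\rm supp}\,\rho_{\mathcal X}}\langle K_x,\Se^{-1}K_x\rangle_K .
\]

\begin{assumption}\label{ass}
(Sampling condition) The numbers $\lambda\in(0,1]$ and $\varepsilon>0$ satisfy
\[
1100\,\mathcal N(\varepsilon)\log(2l/\lambda)\le l .
\]
\end{assumption}

This restricts only the choice of $\varepsilon$. Since $\mathcal N(\varepsilon)\le1/\varepsilon$, the value
\begin{equation}\label{eps0}
\varepsilon_0=1100\,l^{-1}\log(2l/\lambda)
\end{equation}
is admissible for every kernel and every distribution.

\begin{theorem}\label{theorem1}
Under Assumption \ref{ass}, let $\mu=\lambda+\theta^{1/4}\varepsilon$. Then, for all $l\ge1$ and $u\ge0$,
\[
\RF(\mu)\le C\Big(1+\frac\varepsilon\lambda\Big)\Big(1+\theta^{1/4}\frac\varepsilon\lambda\Big)\RR(\lambda).
\]
\end{theorem}

The right side contains the true risk of RLS and no additive remainder. The target may lie outside $\mathcal H_K$, and the noise may be heteroscedastic or absent. If $\varepsilon=\lambda$ is admissible, which is the type of condition used in the random design analysis of RLS \cite{hsu}, the factor is an absolute constant for every $u$. For smaller $\lambda$ the factor grows, and the next theorem shows that this growth is real.

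Define
\[
\overline\Gamma=\inf_{\mu>0}\,\sup_{K,\rho}\frac{\RF(\mu)}{\RR(\lambda)},\qquad
\underline\Gamma=\sup_{K,\rho}\frac{\E\inf_{\mu>0}\|g_\mu-f_\rho\|_\rho^2}{\RR(\lambda)} .
\]
The suprema run over all problems of Section \ref{section2}, in any dimension, with $\RR(\lambda)>0$. In $\overline\Gamma$ the parameter $\mu$ depends only on $l,u,\lambda$. In $\underline\Gamma$ it is chosen by an oracle that knows both the sample and $\rho$.

\begin{theorem}\label{theorem2}
Let $l\ge1$, $u\ge0$ and $l^{-2}\le\lambda\le1$, and put
\[
\Phi=1+\frac1{l\lambda}+\Big(\frac u{l+u}\Big)^{1/4}\frac1{(l\lambda)^2}.
\]
Then
\[
c\,\Phi\le\underline\Gamma\le\overline\Gamma\le C\log^2(2l)\,\Phi .
\]
\end{theorem}

For $\lambda\le1/l$, the unlabeled term is the largest once $u$ exceeds the order $l(l\lambda)^4$. Thus one unlabeled point already changes the worst case when $\lambda$ is well below $l^{-5/4}$. At $\lambda=l^{-2}$ we have
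\[
\Phi\asymp
\begin{cases}
l,&u=0,\\
l^{7/4},&u=1,\\
l^2,&u\ge l.
\end{cases}
\]
Since $\Phi$ decreases in $\lambda$, the bounds of Theorem \ref{theorem2} also hold for the worst-case ratio between optimally tuned LFK and RLS optimally tuned over $[\lambda,1]$.

The examples behind Theorem \ref{theorem2} are noiseless and misspecified. Our last result has neither feature, and it also compares LFK with itself.

\begin{theorem}\label{theorem3}
Let $M=1$. For all $l,u\ge1$ there are a kernel $K$ and a distribution $\rho$ with the following properties. The label is uniform on $\{0,1\}$ and independent of $x$, and $f_\rho\equiv\frac12$ belongs to $\mathcal H_K$. With suitable parameters, both RLS and LFK without the unlabeled points have expected excess risk at most $C/l$. With the $u$ unlabeled points,
\[
\E\inf_{\mu>0}\|\pi(g_\mu)-f_\rho\|_\rho^2\ge\frac1{512}.
\]
\end{theorem}

These are worst-case statements at given sample sizes. The examples depend on $l$ and $u$, so they do not contradict convergence results for a fixed distribution.

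\section{Error analysis}\label{section4}

We split LFK into a combination of ridge estimators and a correction caused by the unlabeled points, and bound the two parts in turn. In this section Assumption \ref{ass} holds, $\mathcal N=\mathcal N(\varepsilon)$, and
\[
\mu=\lambda+\theta^{1/4}\varepsilon,\qquad m=\mu/\lambda,\qquad \Lambda=1+\varepsilon/\mu .
\]
We will use the immediate consequences
\begin{equation}\label{basic}
\mathcal N\le \frac l{700},\quad \theta\varepsilon\le\mu,\quad \theta^{1/4}\Lambda\le2,\quad
t+\varepsilon+\mu\le\Lambda(t+\mu)\ \ (t\ge0).
\end{equation}

\subsection{Error decomposition}\label{section4.1}

Consider two artificial labelings, each with a target $F$ and an index set $J$.
\begin{itemize}
\item[(a)] $F=f_\rho$, $J=\{1,\dots,l\}$, and $y_i=F(x_i)$ for all $i\le l$.
\item[(b)] $F=0$, $J=\{2,\dots,l\}$, $y_1=1$, and $y_i=0$ for $i\in J$. Here $x_1=x\in{\rm supp}\,\rho_{\mathcal X}$ is fixed, and expectations are over the other inputs.
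\end{itemize}
Both estimators are linear in the labels and symmetric in the labeled points. Hence, for either estimator $g$,
\begin{equation}\label{bv}
\E\|g-f_\rho\|_\rho^2=\E_{\rm(a)}\|g-F\|_\rho^2+l\int{\rm Var}(y\mid x)\,\E_{{\rm(b)},x}\|g-F\|_\rho^2\,d\rho_{\mathcal X}(x).
\end{equation}
It therefore suffices to compare them in each case separately. From now on we work in case (a) or (b), and write
\[
R=\E\|r_\lambda-F\|_\rho^2,\qquad \|h\|_J^2=\frac1l\sum_{i\in J}|h(x_i)|^2,\qquad [h]=\|h\|_\rho+\|h\|_J .
\]
Let $A'=\frac1l\sum_{i\in J}K_i\otimes K_i$. Let $U=\frac1u\sum_{i>l}K_i\otimes K_i$, with $U=0$ if $u=0$. Then $B-A=\theta(U-A)$.

In the complexification of $\mathcal H_K$, put $r_z=(A+z)^{-1}\hat y$ and
\[
\phi_j=\frac13\sum_{\zeta^3=1}\zeta^j\,r_{\zeta\mu},\qquad j\in\mathbb Z/3\mathbb Z .
\]
These functions are real and depend only on the labeled sample. Define also
\[
G_0=BT^{-1}B,\qquad G_1=-\mu BT^{-1},\qquad G_2=\mu^{-1}(I-BT^{-1}BA),
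\]
so that $g_\mu=G_0\hat y$.

\begin{proposition}\label{proposition1}
For all $\psi_0,\psi_1,\psi_2\in\mathcal H_K$,
\begin{equation}\label{inverse}
\psi_0=G_0(A\psi_0+\mu\psi_1)+G_1(B\psi_1+\mu\psi_2)+G_2(B\psi_2+\mu\psi_0).
\end{equation}
Moreover, for $i=0,1,2$,
\begin{equation}\label{decomp}
G_i\hat y=\phi_{-i}-\theta\sum_{j=1}^2G_j(U-A)\phi_{j-i}.
\end{equation}
\end{proposition}
{\bf Proof}:
From $BAB=T-\mu^3$ we get $G_2B=\mu^2BT^{-1}$. Therefore
\[
G_0A+\mu G_2=I,\qquad \mu G_0+G_1B=0,\qquad \mu G_1+G_2B=0,
\]
which is (\ref{inverse}). Multiply $(A+\zeta\mu)r_{\zeta\mu}=\hat y$ by $\zeta^j$ and average over $\zeta$. This shows that $A\phi_j+\mu\phi_{j+1}$ equals $\hat y$ for $j=0$ and vanishes otherwise. Now take $\psi_j=\phi_{j-i}$ in (\ref{inverse}). $\blacksquare$

For $i=0$, formula (\ref{decomp}) writes $g_\mu-F$ as the sample error $\phi_0-F$ plus a hypothesis error, which is due to the change of the hypothesis space by the unlabeled points.

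\subsection{Estimates of sample error}\label{section4.2}

We use the following Bernstein inequality \cite[Theorem 7.7.1]{tropp}; see \cite{minsker} for the passage to separable Hilbert spaces. Let $X_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le L$ and $\sum_i\E X_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+L/3$,
\begin{equation}\label{bernstein}
\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le8\,\frac{{\rm tr}\,V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
\end{equation}
Let $\Omega_A$ be the event $\frac12\Se\preceq A+\varepsilon\preceq\frac32\Se$. Define $\Omega_B$ in the same way, and let $\Omega=\Omega_A\cap\Omega_B$.

\begin{lemma}\label{lemma1}
We have $\mathbb P(\Omega^c)\le\lambda^{16}$. The same holds conditionally on any one or two of the inputs.
\end{lemma}
{\bf Proof}:
We may assume $\mathcal N>0$. For $k\in\{l,n\}$ and $i\le k$, let
\[
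X_i=k^{-1}\Se^{-1/2}(K_i\otimes K_i-\Sigma)\Se^{-1/2}.
\]
It suffices that $\|\sum_{i\le k}X_i\|\le\frac12$ for both $k$. Since $\|X_i\|\le\mathcal N/k$, the conditioned terms contribute at most $\frac14$. To the others apply (\ref{bernstein}) with $t=\frac14$ and $V=\frac{\mathcal N}k(\Sigma\Se^{-1}+P)$, where $P$ is any rank-one orthogonal projection. Here $\mathcal N/k\le\|V\|\le2\mathcal N/k$ and ${\rm tr}\,V/\|V\|\le\mathcal N+1\le2l$. The total failure probability is at most
\[
32\,l\,e^{-l/(67\mathcal N)}\le32\,l\,\big(\lambda/(2l)\big)^{16}\le\lambda^{16}.\qquad\blacksquare
\]

The next lemma controls the error of RLS on the sample by its error off the sample.

\begin{lemma}\label{lemma2}
$\E[r_\lambda-F]^2\le9R$.
\end{lemma}
{\bf Proof}:
Add an independent input $x_0$ with label $y_0=F(x_0)$. Let
\[
Q=\sum_{i=0}^lK_i\otimes K_i+l\lambda,\qquad r^+=Q^{-1}\sum_{i=0}^ly_iK_i,\qquad \delta=F(x_0)-r_\lambda(x_0).
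\]
Then $\E\delta^2=R$ and $r^+-r_\lambda=\delta\,Q^{-1}K_0$. Since $0\le\langle K_0,Q^{-1}K_0\rangle_K\le1$,
\[
|F(x_0)-r^+(x_0)|\le|\delta|,\qquad
l\,\|r^+-r_\lambda\|_J^2\le\|Q^{1/2}(r^+-r_\lambda)\|_K^2\le\delta^2 .
\]
The function $r^+$ is symmetric in the i.i.d.\ inputs indexed by $J\cup\{0\}$. So the first inequality gives $\E\|r^+-F\|_J^2\le R$. With the second we get $\E\|r_\lambda-F\|_J^2\le4R$, and the claim follows from Minkowski's inequality. $\blacksquare$

\begin{proposition}\label{proposition2}
Let $Y=[\phi_0-F]+[\phi_1]+[\phi_2]$. Then $\E(1_{\Omega_A}Y^2)\le Cm^2\Lambda R$.
\end{proposition}
{\bf Proof}:
Since $\sum_\zeta\zeta^j=0$ for $j=1,2$, each of the three terms of $Y$ is at most $\max_\zeta[r_{\zeta\mu}-F]$. By Lemma \ref{lemma2} it is enough to show that, on $\Omega_A$ and for $z=\zeta\mu$,
\begin{equation}\label{complex}
[r_z-F]\le26\,m\Lambda^{1/2}[r_\lambda-F].
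\end{equation}
For $t\ge0$ we have
\begin{equation}\label{sector}
\tfrac12(t+\mu)\le|t+z|\le t+\mu .
\end{equation}
As $l^{-1}K_1\otimes K_1\preceq(\mathcal N/l)\Se\preceq\frac14\Se$, on $\Omega_A$ we have $\Sigma\preceq4(A'+\varepsilon)$. Hence $[h]\le3\|(A'+\varepsilon)^{1/2}h\|_K$ for $h\in\mathcal H_K$.

Let $S$ be the restriction to $(x_i)_{i\in J}$, with the norm $\|\cdot\|_J$ on its target space. Then $S^*h=\frac1l\sum_{i\in J}h(x_i)K_i$ and $S^*S=A'$. By (\ref{basic}) and (\ref{sector}), every function $h$ satisfies
\begin{equation}\label{resolvent}
[(A'+z)^{-1}S^*h]\le3\sup_{t\ge0}\frac{\sqrt{t(t+\varepsilon)}}{|t+z|}\,\|h\|_J\le6\Lambda^{1/2}\|h\|_J .
\end{equation}

In case (a), $A'=A$ and $\lambda r_\lambda=S^*(F-r_\lambda)$. Thus
\[
r_z-r_\lambda=\frac{\lambda-z}\lambda(A+z)^{-1}S^*(F-r_\lambda).
\]
Since $|\lambda-z|\le2\mu$, (\ref{complex}) follows from (\ref{resolvent}).

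In case (b), let $h_z=l^{-1}(A'+z)^{-1}K_1$. The identity
\[
zh_z=\lambda h_\lambda+(z-\lambda)(A'+z)^{-1}A'h_\lambda
\]
and (\ref{resolvent}) give $[h_z]\le13\Lambda^{1/2}[h_\lambda]$. By the spectral theorem, $h_z(x_1)=\int(t+z)^{-1}d\nu(t)$ for a positive measure $\nu$ on $[0,1]$ that does not depend on $z$. The numbers $1$ and $(t+z)^{-1}$, $t\ge0$, lie in a sector of angle $2\pi/3$. Projecting on its bisector and using (\ref{sector}), we get
\[
|1+h_z(x_1)|\ge\frac12\Big(1+\int\frac{d\nu(t)}{t+\mu}\Big)\ge\frac{1+h_\lambda(x_1)}{2m}.
\]
Finally $r_z=h_z/(1+h_z(x_1))$, and the same formula holds with $\lambda$ in place of $z$. This proves (\ref{complex}). $\blacksquare$

\subsection{Estimates of hypothesis error}\label{section4.3}

We will see that the unlabeled points create a perturbation of relative size $\theta^{1/2}$. The next lemma shows that LFK amplifies it by at most $C\Lambda^2$. Balancing these two factors produces the exponent $1/4$.

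\begin{lemma}\label{lemma3}
On $\Omega$, for $j=1,2$ and all $\xi\in\mathcal H_K$,
\[
\|G_j\xi\|_\rho\le C\Lambda^2\|\Se^{-1/2}\xi\|_K .
\]
\end{lemma}
{\bf Proof}:
Let $W=B+\varepsilon+\mu=B+\Lambda\mu$. On $\Omega$ we have $\Se\preceq2W$, so it suffices to prove the bound with $\|W^{-1/2}\xi\|_K$ on the right.

On $\Omega$ we also have $B\preceq3(A+\varepsilon)$. Multiply on both sides by $B$ and use the scalar inequality $3\varepsilon t^2\le\frac12t^3+16\varepsilon^3$ for $t\ge0$. This gives $B^3\preceq6BAB+32\varepsilon^3$, and hence $W^3\preceq C\Lambda^3T$. Consequently
\begin{equation}\label{amp}
\|W^{3/2}T^{-1/2}\|\le C\Lambda^{3/2},\qquad
\|BT^{-1/2}h\|_\rho\le C\Lambda^{3/2}\|h\|_K .
\end{equation}
Since $\|W^{-1}\|\le(\Lambda\mu)^{-1}$, the first bound yields
\[
\mu\|T^{-1/2}\xi\|_K\le C\Lambda^{1/2}\|W^{-1/2}\xi\|_K .
\]
Together with the second bound, this proves the claim for $G_1$.

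For $G_2$, put $p=(B+\mu)^{-1}\xi$ and $\tau=\|(B+\mu)^{1/2}p\|_K$. By (\ref{basic}), $W\preceq\Lambda(B+\mu)$, so $\tau\le\Lambda^{1/2}\|W^{-1/2}\xi\|_K$. Using $G_2B=\mu^2BT^{-1}$, we have
\[
G_2\xi=p+BT^{-1/2}\big(\mu^2T^{-1/2}p-T^{-1/2}BAp\big).
\]
Here $\|p\|_\rho\le(2\Lambda)^{1/2}\tau$ and $\mu^2\|T^{-1/2}p\|_K\le\mu^{1/2}\|p\|_K\le\tau$. Furthermore,
\[
A\preceq B+\theta A\preceq B+3\theta(B+\varepsilon)\preceq4(B+\mu).
\]
As $\|T^{-1/2}BA^{1/2}\|\le1$, this gives $\|T^{-1/2}BAp\|_K\le2\tau$. By (\ref{amp}), $\|G_2\xi\|_\rho\le C\Lambda^{3/2}\tau$, as required. $\blacksquare$

\begin{proposition}\label{proposition3}
$\E(1_\Omega\|g_\mu-F\|_\rho^2)\le C(1+\theta\Lambda^4)\,\E(1_{\Omega_A}Y^2)$.
\end{proposition}
{\bf Proof}:
If $u=0$, then $g_\mu=\phi_0$ and there is nothing to prove. Let $u\ge1$ and put
\[
H_j=\theta\,\|\Se^{-1/2}(U-A')\phi_j\|_K .
\]
Write $\E_u$ for the expectation over the unlabeled inputs. Since $\phi_j$ does not depend on them,
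\[
\E_u\|\Se^{-1/2}U\phi_j\|_K^2\le(1+\mathcal N/u)\|\phi_j\|_\rho^2 .
\]
On $\Omega_A$ we have $\|\Se^{-1/2}A'\phi_j\|_K^2\le\frac32\|\phi_j\|_J^2$. Since $\theta^2\mathcal N/u=\theta\mathcal N/n\le\theta$,
\begin{equation}\label{Hj}
\E_uH_j^2\le4\theta\,[\phi_j]^2\quad\text{on }\Omega_A .
\end{equation}

In case (a), formula (\ref{decomp}) and Lemma \ref{lemma3} give, on $\Omega$,
\begin{equation}\label{casea}
\|g_\mu-F\|_\rho\le Y+C\Lambda^2(H_1+H_2).
\end{equation}

In case (b), $A\phi=A'\phi+\phi(x_1)\hat y$ for every $\phi\in\mathcal H_K$. So (\ref{decomp}) reads
\[
G_i\hat y=\phi_{-i}-\theta\sum_{j=1}^2G_j(U-A')\phi_{j-i}+\theta\sum_{j=1}^2\phi_{j-i}(x_1)\,G_j\hat y .
\]
By (\ref{sector}) and (\ref{basic}), on $\Omega$ and for every $j$,
\[
\theta|\phi_j(x_1)|\le\frac{2\theta}l\langle K_1,(A+\mu)^{-1}K_1\rangle_K\le\frac{4\theta\Lambda\mathcal N}l\le\frac14 .
\]
Thus the last sum has norm at most $\frac12\max_j\|G_j\hat y\|_\rho$. Taking the maximum over $i$ and recalling that $F=0$, we obtain
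\begin{equation}\label{caseb}
\|g_\mu\|_\rho\le\max_i\|G_i\hat y\|_\rho\le2Y+C\Lambda^2(H_0+H_1+H_2).
\end{equation}

Now square (\ref{casea}) or (\ref{caseb}), bound $1_\Omega$ by $1_{\Omega_A}$, and apply (\ref{Hj}). $\blacksquare$

Because $R$ can be arbitrarily small, the event $\Omega^c$ also requires a multiplicative estimate.

\begin{proposition}\label{proposition4}
$\E(1_{\Omega^c}\|g_\mu-F\|_\rho^2)\le CR$.
\end{proposition}
{\bf Proof}:
We always have $\|h\|_\rho\le\|h\|_K$ and $\|A\|,\|B\|\le1$. Since $\mu\ge\lambda$ and $\lambda\le1$, also $\|G_j\|\le2\lambda^{-4}$.

In case (a), $\|g_\mu\|_\rho\le2\lambda^{-4}\|F\|_J$. Conditioning on $x_i$ in Lemma \ref{lemma1} gives $\E(1_{\Omega^c}F(x_i)^2)\le\lambda^{16}\|F\|_\rho^2$. So the expectation in question is at most $C\lambda^8\|F\|_\rho^2$. On the other hand, $\lambda r_\lambda=S^*(F-r_\lambda)$ implies, for every sample,
\[
\|F\|_\rho\le\|F-r_\lambda\|_\rho+\|r_\lambda\|_K\le\lambda^{-1}[r_\lambda-F].
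\]
Lemma \ref{lemma2} completes this case.

In case (b), let $B'=B-n^{-1}K_1\otimes K_1$, $a=K(x,x)/l$, $b=K(x,x)/n$ and
\[
(c_0,c_1,c_2)=\frac{(b^2,\ \mu^2,\ -\mu b)}{ab^2+\mu^3}.
\]
Then $|c_j|\le\lambda^{-3}$, and (\ref{inverse}) with $\psi_j=c_jK_1$ gives
\[
l\,g_\mu=G_0K_1=c_0K_1-c_0G_0A'K_1-(c_1G_1+c_2G_2)B'K_1 .
\]
Therefore
\[
l^2\|g_\mu\|_\rho^2\le C\lambda^{-14}\Big(\|K_1\|_\rho^2+\frac1l\sum_{i=2}^lK(x,x_i)^2+\frac1n\sum_{i=2}^nK(x,x_i)^2\Big).
\]
Conditioning on $x_1$ and $x_i$ in Lemma \ref{lemma1}, we get
\[
\E(1_{\Omega^c}\|g_\mu\|_\rho^2)\le C\lambda^2l^{-2}\|K_1\|_\rho^2 .
\]
With $h_\lambda$ as in the proof of Proposition \ref{proposition2}, we have $l^{-1}K_1=(1+h_\lambda(x_1))(A'+\lambda)r_\lambda$ and $1+h_\lambda(x_1)\le2/\lambda$. Hence $l^{-1}\|K_1\|_\rho\le2\lambda^{-1}[r_\lambda]$, and Lemma \ref{lemma2} applies again. $\blacksquare$

\subsection{Proof of Theorem 1}\label{section4.4}

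By (\ref{basic}), $\theta\Lambda^4\le16$. Propositions \ref{proposition2}--\ref{proposition4} therefore give
\[
\E\|g_\mu-F\|_\rho^2\le Cm^2\Lambda R
\]
in case (a), and in case (b) for every $x$. By (\ref{bv}), $\RF(\mu)\le Cm^2\Lambda\,\RR(\lambda)$. Finally,
\[
m^2\Lambda=m\Big(m+\frac\varepsilon\lambda\Big)\le\Big(1+\theta^{1/4}\frac\varepsilon\lambda\Big)\Big(1+\frac{2\varepsilon}\lambda\Big).\qquad\blacksquare
\]

\section{Worst-case examples}\label{section5}

All our examples use the linear kernel on a finite subset of the unit ball of $\mathbb R^N$, with standard basis $e_1,\dots,e_N$. We identify a linear function with its coefficient vector. Risk ratios do not change when the labels are rescaled, so the bound $M$ may be ignored in Propositions \ref{proposition5} and \ref{proposition6}. In both, $f_\rho$ is not linear, so $\RR(\lambda)>0$. Put
\[
\eta=\frac1{l\lambda},\qquad \mathcal L=\inf_{\mu>0}\|g_\mu-f_\rho\|_\rho^2,
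\]
and let $l_0$ be a sufficiently large absolute constant.

\subsection{An example in the plane}\label{section5.1}

\begin{proposition}\label{proposition5}
Let $l\ge l_0$, $0\le u\le l$ and $l^{-2}\le\lambda\le l^{-1}$. There is a distribution with $\E\mathcal L\ge c\,\eta\,\RR(\lambda)$.
\end{proposition}
{\bf Proof}:
Let $q=\frac12-\frac1{8l}$, $t_1=\frac13$ and $t_2=3$. For $i=1,2$ put $\beta_i=(t_i\lambda/q)^{1/2}$ and $\omega_i=t_i/(1+t_i)$. Thus $\beta_i^2\le8\lambda$, $\omega_1=\frac14$ and $\omega_2=\frac34$. The input $\beta_ie_i$ has probability $q$ and label $1$. The input $e_i$ has probability $1/(8l)$ and label $r_i^*=\omega_i/\beta_i$.

Let $\hat q_i$ be the frequency of $\beta_ie_i$ in the labeled sample. The matrix $A$ is diagonal, and $q\beta_i(1-\omega_i)=\lambda r_i^*$. So (\ref{rls}) gives
\[
(A_{ii}+\lambda)(r_{\lambda,i}-r_i^*)=(\hat q_i-q)\beta_i(1-\omega_i).
\]
Hence $\E(r_{\lambda,i}-r_i^*)^2\le8\eta\le8l$. Since $\|\Sigma\|\le4/l$ and $\|r^*-f_\rho\|_\rho\le1$, we get $\RR(\lambda)\le C$.

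With probability at least $\frac12$, neither $e_1$ nor $e_2$ is among the $n\le2l$ inputs. With probability at least $\frac34$, the frequencies of $\beta_1e_1$ and $\beta_2e_2$ in both the labeled and the full sample lie in $[\frac13,\frac23]$. Suppose both events occur. By (\ref{lfk}), the numbers $\hat\omega_i=\beta_ig_{\mu,i}\in(0,1)$ have odds
\[
\frac{\hat\omega_i}{1-\hat\omega_i}=\frac{A_{ii}B_{ii}^2}{\mu^3}.
\]
The odds for $i=2$ exceed those for $i=1$ by a factor of at least $(9/2)^3>49$. So we cannot have both $\hat\omega_1\ge\frac18$ and $\hat\omega_2\le\frac78$. For every $\mu$ there is thus an $i$ with $|\hat\omega_i-\omega_i|\ge\frac18$. The point $e_i$ then contributes at least $(512\,l\beta_i^2)^{-1}\ge c\eta$ to the excess risk. $\blacksquare$

\subsection{Examples in which unlabeled points divert the fit}\label{section5.2}

Now let the inputs be the \emph{cells} $e_1,\dots,e_N$ and one more point
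\[
x_*=\sqrt{\gamma_0/N}\;\one,\qquad \one=(1,\dots,1),\qquad 0<\gamma_0\le1 .
\]
RLS spreads the label of $x_*$ evenly over the cells that have no label. LFK concentrates it on the cells that occur in the unlabeled sample, as we now show.

Let $D_j$ be the frequency of $e_j$ among all $n$ inputs. Call a cell empty if $D_j=0$ and occupied otherwise. Let $\mathcal U$ be the set of occupied cells that do not occur in the labeled sample. We have
\[
B={\rm diag}(D_j)+\gamma N^{-1}\one\one^T\quad\text{with }0\le\gamma\le\gamma_0 .
\]
Fix $\mu$ and write $g=g_\mu$. By (\ref{lfk}), $(B^2A+\mu^3)g=B^2\hat y$. So $g=B^2v$, where $v=\mu^{-3}(\hat y-Ag)$ lies in the span of the labeled inputs. In particular, $v_j$ takes one common value $\alpha$ on all empty cells and all cells of $\mathcal U$. Put $f=Bv$, and denote coordinate averages by a bar. Then
\begin{equation}\label{cells}
f_j=D_jv_j+s',\qquad g_j=D_jf_j+s,\qquad s'=\gamma\bar v,\qquad s=\gamma\bar f .
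\end{equation}
Thus $s$ is the prediction on every empty cell. Let $\Delta=\frac1N\sum_j|g_j-s|$.

\begin{lemma}\label{lemma4}
Suppose that some cell is empty, $s>0$, and $\Delta\le ks$, where $k\ge1$ and $kn\gamma_0\le\frac12$. Then
\[
g_j\ge s+\frac s{(2n\gamma_0)^2}\qquad\text{for all }j\in\mathcal U .
\]
\end{lemma}
{\bf Proof}:
Since $s>0$, we have $\gamma>0$ and $\bar f\ge s/\gamma_0$. On an occupied cell $D_j\ge1/n$, so $|f_j|\le n|g_j-s|$. These cells contribute at most $nks\le s/(2\gamma_0)$ to $\bar f$. On empty cells $f_j=s'$. Hence $s'\ge s/(2\gamma_0)$, and so $\bar v\ge s/(2\gamma_0^2)$.

On an occupied cell, $v_j=(f_j-s')/D_j\le n^2|g_j-s|$. These cells contribute at most $n^2ks\le s/(4\gamma_0^2)$ to $\bar v$. Hence $\alpha\ge s/(4\gamma_0^2)$. For $j\in\mathcal U$, (\ref{cells}) gives $g_j=s+D_js'+D_j^2\alpha\ge s+\alpha/n^2$. $\blacksquare$

\begin{proposition}\label{proposition6}
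Let $l\ge l_0$, $u\ge1$ and $l^{-2}\le\lambda\le l^{-1}$. There is a distribution with $\E\mathcal L\ge c\,\theta^{1/4}\eta^2\,\RR(\lambda)$.
\end{proposition}
{\bf Proof}:
Give $e_j$ probability $p_j$, and give $x_*$ the remaining probability $q$, where
\[
\begin{array}{llll}
N=4l,& p_j=1/(8l),& \gamma_0=\theta^{1/4}/(4n),&\text{if }u\le l;\\[2pt]
N=2,& p_1=1/l,\ p_2=32/l,& \gamma_0=1/l,&\text{if }u>l .
\end{array}
\]
In both cases $q\ge\frac12$, $\theta^{1/4}/8\le l\gamma_0\le1$ and $\|\Sigma\|\le33/l$. Every cell has label $1$, and $x_*$ has label
\[
\langle x_*,\one\rangle+\frac\lambda q\sqrt{N/\gamma_0}.
\]

\emph{Risk of RLS.} We have $\|\one-f_\rho\|_\rho^2\le2N\lambda^2/\gamma_0$. If $\hat q$ is the labeled frequency of $x_*$, then
\[
(A+\lambda)(r_\lambda-\one)=\lambda(\hat q/q-1)\one .
\]
Using $\lambda(A+\lambda)^{-2}\preceq(A+\lambda)^{-1}$ and $A\succeq\hat q\,x_*x_*^T$, we get
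\[
\|r_\lambda-\one\|_K^2\le\Big(\frac{\hat q}q-1\Big)^2\frac{N\lambda}{\hat q\gamma_0+\lambda}.
\]
Now $\E(\hat q/q-1)^2\le1/l$, and $\mathbb P(\hat q<\frac14)\le e^{-l/8}$ by Hoeffding's inequality. Since $\lambda/\gamma_0\ge1/l$,
\[
\E\|r_\lambda-\one\|_\rho^2\le\frac{33}l\Big(\frac{4N\lambda}{l\gamma_0}+Ne^{-l/8}\Big)\le\frac{CN\lambda}{l^2\gamma_0}.
\]
As $l^{-2}\le\lambda$, it follows that
\[
\RR(\lambda)\le\frac{CN\lambda^2}{\gamma_0}\le\frac{C}{\theta^{1/4}\eta^2}\cdot\frac Nl .
\]
It remains to prove $\E\mathcal L\ge cN/l$.

\emph{Risk of LFK for $u\le l$.} Let $\mathcal D=\frac1N\sum_j(g_j-1)^2$, so that the excess risk is at least $\mathcal D/2$. We claim that $\mathcal D\ge|\mathcal U|/(64u)$ for every $\mu$. Since $|\mathcal U|\le u$, we may suppose that $\mathcal D\le\frac1{64}$.

At least half of the cells are empty, so $|s-1|\le\frac14$ and $\Delta\le\frac18+\frac14\le s$. Lemma \ref{lemma4} with $k=1$ gives, for $j\in\mathcal U$,
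\[
g_j-1\ge\tfrac34\big(1+4\theta^{-1/2}\big)-1\ge2\theta^{-1/2}.
\]
Thus $\mathcal D\ge|\mathcal U|/(l\theta)\ge|\mathcal U|/u$, which proves the claim. Each unlabeled input is a cell different from all other inputs with probability $\frac12(1-\frac1{8l})^{n-1}\ge\frac38$. Hence $\E|\mathcal U|\ge3u/8$ and $\E\mathcal L\ge c$.

\emph{Risk of LFK for $u>l$.} All labeled inputs equal $x_*$ with probability $(1-33/l)^l\ge c$. Given this event, the inequalities of Markov and Chebyshev show that $lD_1\le4$ and $lD_2\ge8$ with probability at least $1-\frac14-\frac18$. In this situation $v=\alpha\one$, and (\ref{cells}) gives
\[
g_j=\alpha\big(D_j^2+\gamma D_j+\gamma\bar D+\gamma^2\big).
\]
Therefore
\[
l^2|g_1|\le|\alpha|\big(23+\tfrac12lD_2\big)\le\tfrac12|\alpha|(lD_2)^2\le\tfrac12l^2|g_2| .
\]
This forces $(g_1-1)^2+(g_2-1)^2\ge\frac15$ for every $\mu$, so $\mathcal L\ge1/(5l)$. $\blacksquare$

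\subsection{Proofs of Theorems 2 and 3}\label{section5.3}

{\bf Proof of Theorem 2:}
The inequality $\underline\Gamma\le\overline\Gamma$ is clear. The upper bound is Theorem \ref{theorem1} with the value $\varepsilon_0$ from (\ref{eps0}), because $\log(2l/\lambda)\le3\log(2l)$.

For the lower bound, the problem with $x=0$ and a constant nonzero label shows that $\underline\Gamma\ge1$. This suffices if $\eta\le l_0$. If $\eta>l_0$, then $l\ge\eta>l_0$ and $\lambda\le1/l$. For $u\le l$, Proposition \ref{proposition5} gives $\underline\Gamma\ge c\eta$. For $u\ge1$, Proposition \ref{proposition6} gives $\underline\Gamma\ge c\theta^{1/4}\eta^2$, and $\theta^{1/4}\eta^2\ge\eta/2$ when $u>l$. Hence $\underline\Gamma\ge c\Phi$ in all cases. $\blacksquare$

\medskip
{\bf Proof of Theorem 3:}
Use the inputs of Section \ref{section5.2} with $N=64n^3$ and $\gamma_0=1/N$. Then $x_*=\one/N$ and $g(x_*)=\bar g$. Give $x_*$ probability $\frac12$ and each cell probability $1/(2N)$. The vector $\frac12\one$ represents $f_\rho\equiv\frac12$.

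Without unlabeled points, $r_\lambda$ and $g_\mu=A^2(A^3+\mu^3)^{-1}\hat y$ both tend to the minimum norm least-square solution as their parameters tend to zero. There are finitely many possible samples, so the expected risks converge too. The distinct observed inputs are linearly independent. Hence the limit equals the average observed label at each of them, and it has a common value $s$ on the unobserved cells.

If $x_*$ is observed $k\ge1$ times with average label $y_*$, then $|s-y_*|\le l/(N-l)$ and $\E((y_*-\frac12)^2\mid k)=1/(4k)$. If $k=0$, all predictions lie in $[0,1]$. Since $k$ is binomial with parameters $l$ and $\frac12$, the limiting risk is at most
\[
C\Big(\E\frac1{k+1}+\frac lN\Big)\le\frac Cl .
\]

Now include the unlabeled points. Consider the event that $x_1=x_*$, $x_{l+1}\ne x_*$ and no cell occurs twice. Its probability is at least $\frac14-n^2/(8N)\ge\frac18$. On this event $\mathcal U$ is nonempty, and $g_j$ is constant on $\mathcal U$ by (\ref{cells}).

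Fix $\mu$ and suppose that $s\ge\frac14$. LFK is a ridge regression with the features $BK_i$, so its fitted values satisfy $\sum_{i\le l}g(x_i)^2\le\sum_{i\le l}y_i^2\le l$. Thus $|\bar g|\le\sqrt l$, and $|g_j|\le\sqrt l$ on the labeled cells. These cells contribute at most $\sqrt l+s$ to $\Delta$, and the empty cells contribute nothing. Since $\frac1N\sum_j(g_j-s)=\bar g-s$ and $g_j-s$ is constant on $\mathcal U$, the cells of $\mathcal U$ contribute at most $2(\sqrt l+s)$. Therefore
\[
\Delta\le3(\sqrt l+s)\le15\sqrt l\,s .
\]
As $15\sqrt l\,n\gamma_0\le\frac12$, Lemma \ref{lemma4} applies. A single cell of $\mathcal U$ then gives
\[
\Delta\ge\frac1N\cdot\frac{sN^2}{4n^2}=16ns,
\]
a contradiction.

So $s<\frac14$ for every $\mu$. The empty cells have total probability at least $\frac14$, and on them $\pi(g_\mu)$ differs from $f_\rho$ by at least $\frac14$. The excess risk is thus at least $\frac1{64}$ for every $\mu$, on an event of probability at least $\frac18$. $\blacksquare$

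\section{Conclusion}\label{section6}

We have determined, up to logarithmic factors, the most that can be lost by replacing a kernel with its Fredholm kernel in least-square regression. Against ridge regression with $\lambda$ of order $l^{-1}\log l$ or larger, the loss is at most a constant factor. Against weaker regularization it can be polynomial in $l$. Unlabeled data enlarge this loss in proportion to the fourth root of their share of the sample, and no choice of the Fredholm parameter prevents it. We do not know whether the factor $\log^2(2l)$ in Theorem \ref{theorem2} can be removed, or whether Theorem \ref{theorem1} remains sharp for all $\lambda<l^{-2}$.

\begin{thebibliography}{99}

\bibitem{ali} A. Ali, J.Z. Kolter, R.J. Tibshirani, A continuous-time view of early stopping for least squares regression, AISTATS, 2019.

\bibitem{cheng} C. Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254, 2026.

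\bibitem{cozman} F. Cozman, I. Cohen, Risks of semi-supervised learning, in: O. Chapelle, B. Sch\"olkopf, A. Zien (Eds.), Semi-Supervised Learning, MIT Press, 2006.

\bibitem{dhillon} P.S. Dhillon, D.P. Foster, S.M. Kakade, L.H. Ungar, A risk comparison of ordinary least squares vs ridge regression, J. Mach. Learn. Res. 14 (2013) 1505--1511.

\bibitem{gong} T. Gong, Z. Xu, H. Chen, Generalization analysis of Fredholm kernel regularized classifiers, Neural Comput. 29 (2017) 1879--1901.

\bibitem{hsu} D. Hsu, S.M. Kakade, T. Zhang, Random design analysis of ridge regression, Found. Comput. Math. 14 (2014) 569--600.

\bibitem{kim} J. Kim, H. Fu, P. Bartlett, J.D. Lee, J. Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440, 2026.

\bibitem{mey} A. Mey, M. Loog, Improvability through semi-supervised learning: a survey of theoretical results, arXiv:1908.09574, 2019.

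\bibitem{minsker} S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111--119.

\bibitem{mourtada} J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564, 2022.

\bibitem{que1} Q. Que, M. Belkin, Inverse density as an inverse problem: the Fredholm equation approach, NIPS, 2013.

\bibitem{que2} Q. Que, M. Belkin, Y. Wang, Learning with Fredholm kernels, NIPS, 2014.

\bibitem{tao} Y. Tao, P. Yuan, B. Song, Error analysis of regularized least-square regression with Fredholm kernel, arXiv:1611.06670, 2016.

\bibitem{tropp} J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1--230.

\bibitem{wu} J. Wu, P.L. Bartlett, S.M. Kakade, J.D. Lee, B. Yu, Risk comparisons in linear regression: implicit regularization dominates explicit regularization, COLT, 2026; arXiv:2509.17251.

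\bibitem{zhai} R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, P. Ravikumar, Spectrally transformed kernel regression, ICLR, 2024; arXiv:2402.00645.

\end{thebibliography}

\end{document}
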